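# Optimal Regret for Opportunistic Bandits under Stationary and Adversarial Load

Claude

*Autonomous unpublished manuscript*

## Abstract

In an opportunistic bandit, the regret of each pull is multiplied by a load $L_t$ that is observed beforehand. Wu, Guo and Liu showed that square-wave and i.i.d. load fluctuations can be used to shrink the coefficient of $\log T$ in the regret. We determine the optimal regret, including its leading constant, without any independence assumption on the load. Let $c^*\log T$ be the optimal regret under constant unit load. For every stationary load process, one anytime algorithm has regret at most $c^*\Lambda_T+O((1+\Lambda_T)^{2/3})$, where $\Lambda_T=\sum_{t\le T}\mathbb E[\min_{s\le t}L_s]/t$. No consistent policy improves the leading term, even if it sees all future loads. For arbitrary load sequences, the optimal regret with such foresight is the value of a linear program, up to $o(\log T)$. The worst-case price of lacking foresight is exactly $(c^*/e+o(1))\log T$.

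## 1. Introduction

A good bandit policy must sample each inferior arm on the order of $\log T$ times (Lai & Robbins, 1985). Wu et al. (2018) observed that the cost of these samples often depends on a visible external quantity, the load, so that their timing matters. Their analysis covers square-wave and i.i.d. load. The applications they describe also produce other patterns.

**Motivating scenario 1: long busy periods.** Network traffic can be stationary and still have long memory. Quiet slots may make up a fixed fraction of time but be separated by very long busy periods. The load histogram then says little about the next chance to experiment cheaply.

**Motivating scenario 2: prices that may not return.** A producer who sees a falling price can run trials now and keep the results for later. Waiting may bring a lower price, or the price may recover for good.

**Opportunistic bandits.** Let $\Delta_k$ be the gap of arm $k$. The main theorem of Wu et al. (2018, Theorem 2) concerns i.i.d. load in $\{\epsilon_0,1-\epsilon_1\}$. For $\alpha>16$ and $\epsilon_1/(1-\epsilon_0)<1/64$, it bounds the regret of their AdaUCB algorithm by

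$$4\alpha\epsilon_0\log T\sum_{k>1}\frac1{\Delta_k}+O(1).\tag{1}$$

Their Theorem 3 treats continuous load, with $\epsilon_0$ replaced by the mean load below a threshold. Guo et al. (2019) extend the approach to linear rewards.

The closest related model is that of Degenne et al. (2018), where a free observation arrives with probability $\rho$ per slot. They show that the optimal regret has order $\sum_k\log(1/\rho)/\Delta_k$, up to doubly logarithmic terms. We reuse two of their ideas: cheap samples from one epoch can prepare the next, and lower bounds should be applied at intermediate times.

For i.i.d. load with finitely many values, maps from loads to arms form a finite decision set. The coefficient of $\log T$ then falls within the general theory of Graves & Lai (1997), Dong & Ma (2023) and Wagenmaker & Foster (2023), subject to their regularity conditions. Our main interest is in load with arbitrary dependence, where the optimal regret need not be logarithmic and cheap slots need not recur.

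**Contributions.** We propose Buy-Ahead Testing (BAT), which separates the question of how many samples are needed from the question of when to take them.

- For **all stationary loads**, with no mixing or ergodicity assumption, we find the optimal regret and its exact constant (Theorems 1 and 2). In the setting of (1), the coefficient drops by a factor of more than 128, to its optimal value, and the condition on $\epsilon_1$ disappears.
- For **arbitrary loads**, we find the optimal regret of a policy that knows the load sequence. A policy that does not know it can come within $(c^*/e+o(1))\log T$ of this value, even against an adaptive adversary, and $1/e$ is best possible (Theorems 3 and 4).

## 2. System Model

There are $K\ge2$ arms. Arm $k$ has i.i.d. nominal rewards $X_{k,t}$ with unknown law $\nu_k$ on $[0,1]$ and mean $u_k$, independent across arms. An *instance* is a choice of these laws with a unique best mean, which is less than 1 (Remark 2 covers mean 1). In the analysis, $u_1>u_2\ge\dots\ge u_K$ and $\Delta_k=u_1-u_k$.

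In slot $t$ the agent sees $L_t\in[0,1]$, pulls $a_t$, observes $X_{a_t,t}$ and earns $L_tX_{a_t,t}$. The regret is

$$R(T)=\mathbb E\sum_{t\le T}L_t\Delta_{a_t}.$$

Let $C_k(t)$ count the pulls of arm $k$ through slot $t$.

The load is *exogenous* if it is independent of the rewards and of the agent's randomness. It is *stationary* if, in addition, its law is invariant under time shifts. It is *adaptive* if $L_t$ may depend on the history before slot $t$. A *causal* policy sees loads as they arrive. A *clairvoyant* policy is given an exogenous load sequence in advance, but not the instance.

For $k>1$ define

$$d_k=\inf\{\mathrm{KL}(\nu_k,\nu'):\nu'\text{ is a law on }[0,1]\text{ with mean}>u_1\},\qquad c_k=1/d_k.$$

Put $c_1=0$ and $c^*=\sum_k\Delta_kc_k$. This is the optimal constant for ordinary bandits (Burnetas & Katehakis, 1996; Honda & Takemura, 2010). Pinsker's inequality gives $d_k\ge2\Delta_k^2$, so

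$$c^*\le\frac12\sum_{k>1}\frac1{\Delta_k}.\tag{2}$$

For $y<1$ let

$$\varphi_{\lambda,y}(\xi)=\log\Big(1-\lambda+\lambda\frac{1-\xi}{1-y}\Big).$$

We use the variational formula of Honda & Takemura (2010), reproved by Garivier et al. (2022). For $u_1\in(0,1)$ it states that

$$d_k=\max_{0\le\lambda\le1}\mathbb E\,\varphi_{\lambda,u_1}(X_{k,1}).\tag{3}$$

In particular $d_k<\infty$. Unless stated otherwise, constants in $O(\cdot)$ depend on the instance only, and not on the load.

## 3. Buy-Ahead Testing

BAT keeps a list $Y_{k,1},Y_{k,2},\dots$ of stored rewards for each arm. A sequence of increasingly reliable tests reads these lists, each starting from the first entry. The tests follow the estimate-then-verify pattern of Graves & Lai (1997) and Dong & Ma (2023), with a discretized Honda–Takemura statistic.

**Test $j$.** Write $\bar u_k$ for the average of the first $j^5$ entries of list $k$.

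1. Read $j$ entries of each list. The arm $b$ whose entries have the largest average is the *leader*.
2. Read $j^5$ entries of list $b$, and set $y=\bar u_b-1/j$.
3. For each $k\ne b$, read list $k$ up to entry $j^5$. Stop and *reject* $k$ at the first $i$ such that
$$\max_{\lambda\in\{0,1/j,\dots,(j-1)/j\}}\ \sum_{r\le i}\varphi_{\lambda,y}(Y_{k,r})\ge j^2+j.$$
4. Output the unrejected arm $\hat k_j$ with the largest $\bar u_k$.

Ties are broken by index throughout. A test is *complete* if it can be run on the entries stored so far. Otherwise it *requests* the arm whose list it exhausts first.

Let $\tau_j=\lceil e^{(j-1)^2}\rceil$. Epoch $j\ge1$ consists of the slots $\tau_j\le t<\tau_{j+1}$.

**Algorithm 1 (BAT).** In a slot of epoch $j$, observe the load and take the first action that applies.

1. *Purchase.* If the purchase rule names an arm, pull it and store the reward.
2. *Forced pull.* If Test $j$ is incomplete, pull the arm it requests and store the reward.
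3. *Exploitation.* Pull $\hat k_j$, without storing the reward.

The purchase rule controls when the entries are collected, but it has no effect on the output of any test. We use two rules.

**Record rule.** Let $m_t=\min_{s\le t}L_s$. In epoch $j$, if $L_t\le m_{\tau_j}+j^{-4}$ and Test $j+1$ is incomplete, name the arm requested by Test $j+1$. This rule needs neither $T$ nor the law of the load.

**Bidding rule.** This rule uses the horizon $T\ge2$. Let

$$P=\lceil(\log T)^{1/6}\rceil,\qquad g_n=(1+1/P)^{n-P}\quad(0\le n\le P).$$

For weights $w\in[0,1]^K$ and rates $\gamma\in[0,\infty)^K$, the procedure $\mathrm{Bid}(w,\gamma)$ works as follows.

- Arm $k$ has *lots* $(k,i)$ for $1\le i\le I_k=\lfloor\gamma_k\log T/P\rfloor$. Each lot has room for $P$ slots.
- Lot $(k,i)$ is *open* in slot $t$ if $\gamma_k\log t\le iP$.
- An open lot of arm $k$ that has already won $n$ slots bids $w_k(1-L_t-g_n)$.
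- If the highest bid is positive, that lot wins the slot and its arm is named. A full lot never wins, since $g_P=1$.

The rule first buys $P^5$ samples of each arm and runs Test $P$. For the leader $b$ of that test it sets $\hat w_b=\hat\gamma_b=0$. For every other arm it sets $\hat w_k=(\bar u_b-\bar u_k)^+$, and lets $\hat\gamma_k$ be the number of entries of list $k$ read by the test, divided by $P^2$. It then simulates $\mathrm{Bid}(\hat w,\hat\gamma)$ from slot 1 and follows it from slot $KP^5+1$ on.

Exponential bid prices and their primal–dual analysis come from online matching (Mehta et al., 2007; Buchbinder et al., 2007; Ma & Simchi-Levi, 2020). Here they are tuned for an additive guarantee.

## 4. Regret Analysis

We first describe the tests, then treat stationary load in Sec. 4.1 and arbitrary load in Sec. 4.2. Complete proofs are in the appendices.

BAT decides whether to store a reward before seeing it. We may therefore draw the lists in advance as independent infinite i.i.d. sequences, independent of any exogenous load. Let $S_{k,j}\le j^5$ be the number of entries of list $k$ that Test $j$ reads. Let $\mathcal G_j$ be the event that, in Test $j$,

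- the leader is arm 1,
- $|\bar u_k-u_k|\le1/j$ for all $k$, and
- $|S_{k,j}-c_kj^2|\le j^{4/3}$ for all $k>1$.

**Lemma 1.** *For $j>2/\Delta_2$ we have $\mathbb P\{\hat k_j\ne1\}\le2Ke^{-2j^3}+je^{-j^2-j}$. Moreover, $\mathbb P(\mathcal G_j^c)=O(e^{-\sqrt j})$.*

Epoch $j$ has fewer than $e^{j^2}$ slots, and Test $j$ requests at most $Kj^5$ pulls. Hence exploitation, together with the requests of tests for which $\mathcal G_j$ fails, causes regret at most

$$\sum_je^{j^2}\,\mathbb P\{\hat k_j\ne1\}+\sum_jKj^5\,\mathbb P(\mathcal G_j^c)=O(1).\tag{4}$$

This holds for every load and every purchase rule.

### 4.1 BAT under Stationary Load

The record rule relies on a low load being nearly matched many times soon afterwards. Stationarity alone ensures this, by an argument in the spirit of Kac (1947).

**Lemma 2.** *Let the load be stationary and let $\tau,N,n,M$ be positive integers. With probability at least $1-Mn/N$, at least $n$ slots $t\in(\tau,(N+1)\tau]$ satisfy $L_t\le m_\tau+1/M$.*

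Define

$$\Lambda_T=\sum_{t\le T}\frac{\mathbb E\,m_t}{t}.$$

**Theorem 1.** *For every stationary load and every $T$, BAT with the record rule satisfies*

$$R(T)\le c^*\Lambda_T+O\big((1+\Lambda_T)^{2/3}\big).$$

*Sketch of Proof:* By slot $t$ the tests need about $c_k\log t$ samples of arm $k$, so demand grows at rate $c_k/t$. Lemma 2 shows that this demand is met at a price close to $m_t$.

For the converse, we record a load-weighted form of the usual change-of-measure inequality. Put $W_t=\sum_{s\le t}L_s$.

**Lemma 3.** *Fix a load sequence, a policy and an arm $k>1$. Let $\nu'$ have mean $u'>u_1$ and $D=\mathrm{KL}(\nu_k,\nu')<\infty$. Let $R'$ be the regret when $\nu_k$ is replaced by $\nu'$, and put $\kappa=\min(\Delta_k,u'-u_1)$. Then*

$$R(t)+R'(t)\ge\frac\kappa2\,W_t\,e^{-D\,\mathbb EC_k(t)}.$$

A horizon-free policy is *consistent* under a given load process if $R(T)=O(T^a)$ for every instance and every $a>0$. The constant here may also depend on $a$, the policy and the load process.

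**Theorem 2.** *Fix any exogenous load process and a consistent, possibly clairvoyant, policy. For every instance and $\delta>0$ there is a finite $A$ such that*

$$R(T)\ge(c^*-\delta)\Lambda_T-A\qquad\text{for all }T.$$

*Sketch of Proof:* Apply Lemma 3 just before the load first falls to a level $\ell$ or below, and integrate over $\ell$.

Thus, under stationary load, a consistent policy can have bounded regret if and only if $\Lambda_\infty<\infty$. Otherwise the optimal regret is $(1+o(1))c^*\Lambda_T$, with or without foresight.

**Corollary 1.** *Let the load be i.i.d., equal to $\epsilon_0$ with probability $\rho>0$ and to $1-\epsilon_1>\epsilon_0$ otherwise. Put $B=\epsilon_0\log T+\log(1/\rho)$. BAT with the record rule satisfies*

$$R(T)\le c^*B+O\big((1+B)^{2/3}\big).$$

Indeed, $\mathbb Em_t\le\epsilon_0+(1-\rho)^t$, so $\Lambda_T\le B+1$.

*Remark 1:* By (2), the coefficient of $\log T$ in Corollary 1 is at most $\frac12\epsilon_0\sum_{k>1}1/\Delta_k$, against $4\alpha\epsilon_0\sum_{k>1}1/\Delta_k$ with $\alpha>16$ in (1). Theorem 2 shows that $\epsilon_0c^*$ cannot be lowered. The regret is still bounded when $\epsilon_0=0$. Its dependence on $1/\rho$ is logarithmic, whereas the bound of Wu et al. on the constant in (1) is polynomial in $1/\rho$.

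*Remark 2:* Two further cases allowed by Wu et al. are easily included. First, stationarity enters the proof of Theorem 1 only through the events $\mathcal F_j$ of Appendix B.2. Under a deterministic periodic load these hold for all large $j$, so the bound persists with a constant depending on the period.

Second, to allow $u_1=1$, begin by pulling each arm in turn until it pays less than 1. This phase costs $O(1)$ regret. If $u_1=1$, it settles on arm 1 forever. Otherwise it ends at a time independent of the load, and BAT is started on the shifted load, which has the same law.

### 4.2 BAT under Arbitrary Load

Without stationarity, $\Lambda_T$ is too optimistic: one free slot at $t=1$ makes it zero but supplies only one sample. The benchmark must account for the number of cheap slots.

A *schedule* is an array $x_{k,t}\ge0$ with $\sum_kx_{k,t}\le1$ for each $t\le T$. Put $N_k(t)=\sum_{s\le t}x_{k,s}$ and

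$$Q(x;w,\gamma)=\sum_kw_k\Big(\sum_{t\le T}L_tx_{k,t}+r_k\Big),\qquad r_k=\max_{t\le T}\big(\gamma_k\log t-N_k(t)\big)^+.$$

A schedule pays the current load for each sample it buys, and the full price 1 for its largest shortage $r_k$. Define

$$V_T=V_T(L)=\min_xQ(x;\Delta,c).$$

This is the value of a linear program. Taking $x=0$ gives $V_T\le c^*\log T$.

**Lemma 4.** *For any purchase rule and any adaptive load, let $x_{k,t}$ indicate a purchase of arm $k$ in slot $t$. Then BAT satisfies*

$$R(T)\le\mathbb E\,Q(x;\Delta,c)+O\big((1+\log T)^{2/3}\big).$$

**Lemma 5.** *Fix $w$, $\gamma$ and any load sequence, and let $Q^*=\min_xQ(x;w,\gamma)$.*

1. *Some $\{0,1\}$-valued schedule has $Q\le Q^*+K(P+1)$.*
2. *The schedule of $\mathrm{Bid}(w,\gamma)$ has $Q\le Q^*+g_0\sum_kw_k\gamma_k\log T+K(P+1)$.*

**Theorem 3.** *Let $T\ge2$ be known.*

1. *There is a clairvoyant policy with $R(T)\le V_T+O((\log T)^{8/9})$ on every load sequence.*
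2. *Under every adaptive load, BAT with the bidding rule satisfies*

$$R(T)\le\mathbb E\,V_T+\frac{c^*}{e}\log T+O\big((\log T)^{8/9}\big).$$

*Sketch of Proof:* Lemma 1 shows that $(\hat w,\hat\gamma)$ is close to $(\Delta,c)$. Combine Lemmas 4 and 5, and note that $g_0\to1/e$.

A family of policies, one for each horizon, is *uniformly consistent* if $\sup_LR(T)\le T^{o(1)}$ on every instance. The supremum is over deterministic load sequences. Both families in Theorem 3 have this property.

**Theorem 4.** *Fix a uniformly consistent family and an instance.*

1. *Even if the family is clairvoyant, $R(T)\ge V_T-o(\log T)$, uniformly over load sequences.*
2. *If it is causal, then $\sup_L\,(R(T)-V_T)\ge(c^*/e-o(1))\log T$.*
3. *If it is causal and has regret $o(\log T)$ under i.i.d. uniform load, then $\sup_L\,(R(T)-V_T)\ge(c^*-o(1))\log T$.*

*Sketch of Proof:* For Part 1, the pull probabilities form a schedule, and Lemma 3 controls its shortage. For Part 2, the load descends in steps and jumps to 1 at an unpredictable step. Such sequences are standard in one-way trading (El-Yaniv et al., 2001), and the stopping law is the equal-revenue law behind the $1/e$ in robust pricing (Bergemann & Schlag, 2008). For Part 3, the load imitates the i.i.d. process for $O(\log T)$ slots and then stays at 1.

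*Remark 3:* Part 3 explains why two purchase rules are needed. By Lemma 4, never purchasing already gives regret at most $(c^*+o(1))\log T$. A uniformly consistent causal family that is optimal under all stationary loads cannot beat this trivial bound on the worst-case excess over $V_T$.

## 5. Examples

We evaluate the bounds analytically for three kinds of load. No simulations are reported.

**Continuous i.i.d. load.** Let $\ell_0$ be the essential infimum of $L_1$. Since $\mathbb Em_t\to\ell_0$, the optimal coefficient of $\log T$ is $c^*\ell_0$, and no threshold has to be tuned. For uniform load, $\Lambda_T=\sum_{t\le T}1/(t(t+1))<1$. For the Beta$(2,2)$ load simulated by Wu et al., $\mathbb Em_t=O(t^{-1/2})$. BAT with the record rule has bounded regret in both cases, while their Theorem 3 gives a bound of order $\log T$.

**Long busy periods.** Let the load be 0 at the points of a stationary renewal process and 1 elsewhere. Suppose the spacing $G$ satisfies $\mathbb P\{G>s\}\sim s^{-1}(\log s)^{-1-\theta}$ with $0<\theta<1$. Then $\mathbb EG<\infty$, so a positive fraction of the slots is free. Here $\mathbb Em_t=\sum_{s\ge t}\mathbb P\{G>s\}/\mathbb EG$, and the optimal regret is

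$$(1+o(1))\,\frac{c^*(\log T)^{1-\theta}}{\theta(1-\theta)\,\mathbb EG}.$$

An i.i.d. load with the same histogram would allow bounded regret.

**A single off-season.** Let the load be 1 except for $\lceil\log^2T\rceil$ consecutive slots of load $p$ starting at slot $\lceil T^\theta\rceil$, with $0<\theta<1$. The demand arising before this window costs full price, and the rest can be bought inside it. Hence $V_T=(\theta+(1-\theta)p+o(1))\,c^*\log T$.

## 6. Conclusions and Future Work

Opportunistic exploration amounts to buying $c_k\log t$ samples of each inferior arm by each time $t$. Under stationary load, these samples can be bought at essentially the running minimum of the load, and foresight does not change the leading term. Under arbitrary load, foresight is worth a $1/e$ fraction of the classical regret in the worst case.

The schedule of tests was chosen to keep the proofs short, and the instance-dependent constants are large. An index policy with the same guarantees would be more practical. We also leave open the optimal remainder terms and the tradeoff between the two purchase rules.

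# Appendices

## A. Proof of Lemma 1

Let $\mathcal E_j$ be the event that $|\bar u_k-u_k|\le1/j$ for all $k$. By Hoeffding's inequality, $\mathbb P(\mathcal E_j^c)\le2Ke^{-2j^3}$.

**1) Error probability.** On $\mathcal E_j$, with $j>2/\Delta_2$, arm 1 has the largest $\bar u_k$. It is therefore the output unless it is rejected.

On $\mathcal E_j$ we also have $y\le u_b\le u_1$, and $\varphi_{\lambda,y}$ is nondecreasing in $y$. So rejection of arm 1 implies that $\sum_{r\le i}\varphi_{\lambda,u_1}(Y_{1,r})\ge j^2+j$ for some $i$ and some grid value $\lambda$.

For fixed $\lambda$, the exponential of this sum is a nonnegative martingale in $i$ with mean 1. By the maximal inequality, it reaches $e^{j^2+j}$ with probability at most $e^{-j^2-j}$. A union bound over the $j$ grid values proves the first claim.

**2) Number of samples.** It suffices to consider large $j$. The leader differs from arm 1 with probability at most $2Ke^{-j\Delta_2^2/2}$. On $\mathcal E_j\cap\{b=1\}$ we have $u_1-2/j\le y\le u_1$. Since $e^{\varphi_{\lambda,y}}\ge\frac{1-u_1}{1-y}\,e^{\varphi_{\lambda,u_1}}$, it follows that

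$$\varphi_{\lambda,u_1}-\frac{2}{j(1-u_1)}\le\varphi_{\lambda,y}\le\varphi_{\lambda,u_1}.\tag{5}$$

Fix $k>1$ and let $f(\lambda)=\mathbb E\,\varphi_{\lambda,u_1}(Y_{k,1})$. This function is concave and $f(0)=0$. By (3), it attains its maximum $d_k$ at some $\lambda^*>0$. The grid point $\lambda_j=(\lceil j\lambda^*\rceil-1)/j$ therefore satisfies

$$f(\lambda_j)\ge(\lambda_j/\lambda^*)\,d_k\ge d_k-O(1/j).$$

Let $i_+=\lfloor c_kj^2+j^{4/3}\rfloor$, which is at most $j^5$ for large $j$. For $\lambda$ in the grid, $\varphi_{\lambda,u_1}$ takes values in $[-\log j,-\log(1-u_1)]$. Hoeffding's inequality and a union bound show that

$$\Big|\sum_{r\le i}\varphi_{\lambda,u_1}(Y_{k,r})-if(\lambda)\Big|\le\tfrac12d_kj^{4/3}\quad\text{for all }i\le i_+\text{ and all grid values }\lambda,\tag{6}$$

except with probability $O(j^3)\exp(-\Omega(j^{2/3}/\log^2j))=O(e^{-\sqrt j})$.

Assume (5) and (6). For $i<c_kj^2-j^{4/3}$, the statistic in Step 3 is at most $id_k+\frac12d_kj^{4/3}<j^2$, so arm $k$ is not yet rejected. At $i=i_+$ the statistic is at least

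$$i_+\big(d_k-O(1/j)\big)-\tfrac12d_kj^{4/3}\ge j^2+\tfrac12d_kj^{4/3}-O(j)\ge j^2+j.$$

Step 1 reads only $j\le i_+$ entries. Hence $|S_{k,j}-c_kj^2|\le j^{4/3}$, and a union bound over $k$ finishes the proof. ∎

## B. BAT under Stationary Load

Let $H(n)=\sum_{t\le n}1/t$, with $H(0)=0$. For $\ell\in(0,1)$ let $\sigma_\ell=\#\{t\le T:m_t>\ell\}$. Since $m_t$ is nonincreasing, $H(\sigma_\ell)=\sum_{t\le T}\mathbb 1(m_t>\ell)/t$. Therefore

$$\mathbb E\int_0^1H(\sigma_\ell)\,d\ell=\Lambda_T.\tag{7}$$

### B.1 Proof of Lemma 2

Divide time into consecutive blocks of length $\tau$. Fix a level $\ell$, and call a block *low* if it contains a load of at most $\ell$. Let $\mathcal A_i$ be the event that block $i$ is low and fewer than $n$ of the blocks $i+1,\dots,i+N$ are low.

If $\mathcal A_i$ occurs with $i\le N$, then block $i$ is one of the last $n$ low blocks among $1,\dots,N$. So at most $n$ of $\mathcal A_1,\dots,\mathcal A_N$ occur. By stationarity they have equal probability, whence $\mathbb P(\mathcal A_1)\le n/N$.

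With probability at least $1-Mn/N$, the event $\mathcal A_1$ thus fails for every level in $\{1/M,2/M,\dots,1\}$. Take the smallest such level $\ell\ge m_\tau$, so that $\ell\le m_\tau+1/M$. Block 1 is low for this level, and hence so are at least $n$ of the next $N$ blocks. ∎

### B.2 Proof of Theorem 1

Let $\mathcal F_j$ be the event that epoch $j$ contains at least $K(j+1)^5$ slots with $L_t\le m_{\tau_j}+j^{-4}$. For large $j$ we have $(\lceil e^j\rceil+1)\tau_j<\tau_{j+1}$. Lemma 2 with $\tau=\tau_j$, $N=\lceil e^j\rceil$, $n=K(j+1)^5$ and $M=j^4$ then gives $\mathbb P(\mathcal F_j^c)=O(j^9e^{-j})$.

Under the record rule, every pull other than exploitation serves a request of some test. The following pulls cause $O(1)$ regret in total:

- those counted in (4);
- the at most $K$ requests of Test 1;
- the requests of Test $j+1$ when $\mathcal F_j$ fails, because $\sum_jK(j+1)^5\,\mathbb P(\mathcal F_j^c)=O(1)$.

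Call the other pulls in slots $t\le T$ *regular*. A regular pull serves some Test $j+1$ for which $\mathcal F_j\cap\mathcal G_{j+1}$ holds. On $\mathcal F_j$, that test is complete by the end of epoch $j$. So the pull is a purchase in epoch $j$, and its load is at most $m_{\tau_j}+j^{-4}$.

Fix $k>1$ and put $B_k(s)=c_ks^2+s^{4/3}$. A regular pull of arm $k$ in epoch $j$ creates a list entry with index at most $B_k(j+1)$. Different pulls create different entries. The terms $j^{-4}$ therefore add up to at most $\sum_jB_k(j+1)j^{-4}=O(1)$.

The terms $m_{\tau_j}$ add up to $\int_0^1n_\ell\,d\ell$, where $n_\ell$ counts the regular pulls of arm $k$ in epochs with $m_{\tau_j}>\ell$. An epoch containing such a pull has $\tau_j\le\sigma_\ell$, and so $(j-1)^2\le\log\sigma_\ell\le H(\sigma_\ell)$. Consequently

$$n_\ell\le B_k\big(2+\sqrt{H(\sigma_\ell)}\big)\le c_kH(\sigma_\ell)+O\big((1+H(\sigma_\ell))^{2/3}\big).$$

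By (7) and Jensen's inequality, $\mathbb E\int_0^1n_\ell\,d\ell\le c_k\Lambda_T+O((1+\Lambda_T)^{2/3})$. Multiply by $\Delta_k$ and sum over $k>1$. ∎

### B.3 Proof of Lemma 3

Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $t$ slots in the two instances. We use two standard facts (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). The chain rule gives $\mathrm{KL}(\mathbb P,\mathbb P')=D\,\mathbb EC_k(t)$. The Bretagnolle–Huber inequality gives $\mathbb P(\mathcal A)+\mathbb P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $\mathcal A$. Hence

$$R(t)+R'(t)\ge\kappa\sum_{s\le t}L_s\big(\mathbb P\{a_s=k\}+\mathbb P'\{a_s\ne k\}\big)\ge\frac\kappa2W_te^{-D\,\mathbb EC_k(t)}.\qquad∎$$

Note that $D<\infty$ forces $u'<1$. The modified problem is thus an instance in the sense of Sec. 2, and consistency applies to it.

### B.4 Proof of Theorem 2

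Fix $k>1$, a law $\nu'$ as in Lemma 3, and $a\in(0,1)$. Write $R(t\mid L)$ for the regret given the whole load sequence, and put

$$Z=\sup_{t\ge1}\,t^{-a}\big(R(t\mid L)+R'(t\mid L)\big).$$

Regret is nondecreasing in $t$, so

$$\mathbb EZ\le\sum_{i\ge0}2^{-ia}\big(R(2^{i+1})+R'(2^{i+1})\big).$$

This is finite by consistency with exponent $a/2$.

Let $n_k(t)=\mathbb E[C_k(t)\mid L]$. If $\sigma_\ell\ge1$, then $W_{\sigma_\ell}\ge\ell\sigma_\ell$. Lemma 3, applied given $L$, yields

$$D\,n_k(\sigma_\ell)\ge(1-a)\log\sigma_\ell+\log\ell-\log\frac{2Z}\kappa\ge(1-a)H(\sigma_\ell)-1+\log\ell-\frac{2Z}\kappa.$$

The final bound also holds if $\sigma_\ell=0$, because it is then negative. Since $L_t\ge m_t$,

$$\sum_{t\le T}L_t\,\mathbb P\{a_t=k\mid L\}\ge\int_0^1n_k(\sigma_\ell)\,d\ell.$$

Take expectations, and use (7) and $\int_0^1\log\ell\,d\ell=-1$:

$$\mathbb E\sum_{t\le T}L_t\mathbb 1(a_t=k)\ge\frac{(1-a)\Lambda_T-2-2\,\mathbb EZ/\kappa}{D}.$$

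Choose $a$ small and $D$ close to $d_k$, so that $(1-a)/D\ge c_k-\delta/K$. Multiply by $\Delta_k$ and sum over $k>1$. ∎

## C. BAT under Arbitrary Load

### C.1 Proof of Lemma 4

The purchases cost exactly $\sum_{k,t}\Delta_kL_tx_{k,t}$. By (4), it remains to count the forced pulls of each arm $k>1$ in epochs $j$ for which $\mathcal G_j$ holds.

Suppose there are $n\ge1$ of them through slot $T$, the last in slot $t$ of epoch $j$. After that pull, list $k$ has at least $N_k(t)+n$ entries and at most $S_{k,j}$ entries. Since $j\le1+\sqrt{\log t}$,

$$n\le c_kj^2+j^{4/3}-N_k(t)\le c_k\log t-N_k(t)+O\big((1+\log T)^{2/3}\big).$$

Hence $n\le r_k+O((1+\log T)^{2/3})$. Each of these pulls costs at most $\Delta_k$. ∎

### C.2 Proof of Lemma 5

For a lot $z$ of arm $k$, write $w_z=w_k$. An *assignment* is an array $\mu_{z,t}\ge0$ that vanishes unless $z$ is open in slot $t$, with $\sum_z\mu_{z,t}\le1$ and $\sum_t\mu_{z,t}\le P$. Define

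$$\mathrm{sav}(\mu)=\sum_{z,t}\mu_{z,t}w_z(1-L_t),\qquad F=P\sum_kw_kI_k\le\sum_kw_k\gamma_k\log T.$$

**Step 1: from assignments to schedules.** An integral assignment $\mu$ defines a $\{0,1\}$-valued schedule. Let $U_k=PI_k-N_k(T)$ be the unused room in the lots of arm $k$.

The lots with $iP<\gamma_k\log t$ have total room at least $\gamma_k\log t-P$, and they receive all their slots before $t$. So $N_k(t)\ge\gamma_k\log t-P-U_k$ for every $t\le T$, that is, $r_k\le P+U_k$. Therefore

$$Q\le\sum_kw_k\big(N_k(T)+U_k+P\big)-\mathrm{sav}(\mu)\le F-\mathrm{sav}(\mu)+KP.\tag{8}$$

**Step 2: from schedules to assignments.** Let $x$ attain $Q^*$. For arm $k$, represent lot $(k,i)$ by the interval $((i-1)P,iP]$, and slot $t$ by the interval

$$\big(r_k+1+N_k(t-1),\ r_k+1+N_k(t)\big],$$

which has length $x_{k,t}$. Let $\mu^*_{z,t}$ be the length of the overlap of the two intervals.

The left end of the interval of slot $t$ is at least $r_k+N_k(t)\ge\gamma_k\log t$. So it overlaps only lots that are open in slot $t$, and $\mu^*$ is an assignment.

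The slot intervals cover $(0,PI_k]$ except for a length of at most $r_k+1$. Also, the lots of arm $k$ receive at most $x_{k,t}$ from slot $t$. Hence

$$\mathrm{sav}(\mu^*)\ge\sum_kw_k\Big(PI_k-r_k-1-\sum_tL_tx_{k,t}\Big)\ge F-Q^*-K.\tag{9}$$

The assignments form a bipartite transportation polytope with integer capacities, whose vertices are integral. So some integral assignment saves at least $\mathrm{sav}(\mu^*)$. With (8) and (9), this proves Part 1.

**Step 3: the bidding procedure.** Let $\mu$ be the assignment it produces and $n_z$ the final number of slots won by lot $z$. Let $\beta_t$ be the winning bid in slot $t$, or 0 if no lot wins. Since $g_n=P(g_{n+1}-g_n)$,

$$\mathrm{sav}(\mu)=\sum_t\beta_t+\sum_zw_z\sum_{n<n_z}g_n=\sum_t\beta_t+P\sum_zw_zg_{n_z}-g_0F.$$

If $z$ is open in slot $t$, then $\beta_t$ is at least its bid. As $g_n$ increases with $n$, this gives $w_z(1-L_t)\le\beta_t+w_zg_{n_z}$. Multiply by $\mu^*_{z,t}$ and sum, using $\beta_t\ge0$:

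$$\mathrm{sav}(\mu^*)\le\sum_t\beta_t+P\sum_zw_zg_{n_z}=\mathrm{sav}(\mu)+g_0F.$$

With (8) and (9), this proves Part 2. ∎

### C.3 Proof of Theorem 3

We start with Part 2. Let $\hat x$ be the schedule of $\mathrm{Bid}(\hat w,\hat\gamma)$ and $x$ the schedule of actual purchases. They differ only in the first $KP^5$ slots, so $Q(x;\Delta,c)\le Q(\hat x;\Delta,c)+O(P^5)$. We may assume that $T$ is large.

On $\mathcal G_P$ we have $\hat w_1=\hat\gamma_1=0$, and for $k>1$,

$$\hat w_k/\Delta_k=1+O(1/P),\qquad|\hat\gamma_k-c_k|\le P^{-2/3}.$$

Changing a rate by at most $P^{-2/3}$ changes a shortage by at most $P^{-2/3}\log T$. So every schedule $x'$ satisfies

$$Q(x';\Delta,c)\le(1+O(1/P))\,Q(x';\hat w,\hat\gamma)+O(P^{-2/3}\log T),$$

and the same holds with the two parameter pairs exchanged.

Lemma 5 holds for every realized load sequence, and hence under adaptive load. Apply the displayed inequality to $\hat x$, then Part 2 of Lemma 5, and then the exchanged inequality to a schedule attaining $V_T$. Using $V_T\le c^*\log T$ and $g_0=1/e+O(1/P)$, we obtain on $\mathcal G_P$

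$$Q(x;\Delta,c)\le V_T+\frac{c^*}e\log T+O\big(P^{-2/3}\log T+P^5\big).$$

The last term is $O((\log T)^{8/9})$.

In all cases $\hat\gamma_k\le P^3$ and $\log T\le P^6$, so

$$Q(x;\Delta,c)\le KP^5+KP^3\log T+c^*\log T=O(P^9).$$

The event $\mathcal G_P^c$ thus contributes $O(P^9e^{-\sqrt P})=O(1)$ to the expectation. Lemma 4 now gives Part 2.

For Part 1, replace $\hat x$ by the schedule in Part 1 of Lemma 5 for $(\hat w,\hat\gamma)$, which a clairvoyant policy can compute. The same argument applies without the term containing $g_0$. ∎

### C.4 Proof of Theorem 4

Apply Lemma 3 to the policy for horizon $T$. Uniform consistency gives $D\,\mathbb EC_k(t)\ge\log W_t-o(\log T)$. Here $D$ can be taken arbitrarily close to $d_k$, and $W_t\le T$. Therefore

$$\mathbb EC_k(t)\ge c_k\log W_t-o(\log T),\tag{10}$$

uniformly over load sequences and over $t\le T$ with $W_t\ge1$. In particular,

$$W_T\ge T/2\quad\Longrightarrow\quad\mathbb E\sum_{t\le T}\Delta_{a_t}\ge(c^*-o(1))\log T.\tag{11}$$

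**Part 1.** Fix $\eta\in(0,1)$ and let $M=\lceil K\max_kc_k\log T/\eta\rceil$. Let $\mathcal T$ consist of the first $M$ slots with $L_t\le\eta$, or of all such slots if there are fewer. Consider the schedule

$$x_{k,t}=(1-\eta)\,\mathbb P\{a_t=k\}+\frac\eta K\,\mathbb 1(t\in\mathcal T).$$

Its purchases cost at most $R(T)+\eta^2M\le R(T)+O(\eta\log T)+1$. To bound the shortage in slot $t$, consider three cases.

- If $M$ slots of $\mathcal T$ have occurred by slot $t$, then $N_k(t)\ge\eta M/K\ge c_k\log T$, and there is no shortage.
- If $t<2M/\eta$, the shortage is at most $c_k\log t=o(\log T)$.
- Otherwise $W_t\ge\eta(t-M)\ge\eta t/2\ge1$. By (10), the shortage is at most $\eta c_k\log T+o(\log T)$.

Thus $V_T\le R(T)+O(\eta\log T)+o(\log T)$, uniformly in the load. Since $\eta$ is arbitrary, Part 1 follows.

**Part 2.** Fix an integer $J\ge1$ and put $v_l=e^{l/J-1}$ for $0\le l\le J$. For $0\le i\le J$, the sequence $L^{(i)}$ starts with blocks $0,\dots,i$, each of length $\lceil\log^2T\rceil$. The load is $1-v_l$ in block $l$, and 1 after block $i$. Buying $\lceil c_k\log T\rceil$ samples of each arm in block $i$ leaves shortages of $o(\log T)$, so

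$$V_T(L^{(i)})\le(1-v_i+o(1))\,c^*\log T.$$

Let $p_l\,c^*\log T$ be the expected sum of $\Delta_{a_t}$ over block $l$ under $L^{(J)}$. By causality, it is the same under every $L^{(i)}$ with $i\ge l$. By (11), under $L^{(i)}$,

$$\frac{R(T)}{c^*\log T}\ge\sum_{l\le i}(1-v_l)p_l+\Big(1-\sum_{l\le i}p_l\Big)^+-o(1).$$

Define $p'_l\in[0,p_l]$ by requiring $\sum_{l\le i}p'_l=\min(1,\sum_{l\le i}p_l)$ for every $i$. Replacing $p$ by $p'$ does not increase the right side. Hence, under $L^{(i)}$,

$$\frac{R(T)-V_T}{c^*\log T}\ge v_i-\sum_{l\le i}v_lp'_l-o(1).$$

Choose the index $I\in\{0,\dots,J\}$ at random, with $\mathbb P\{I\ge l\}=v_0/v_l$. Then

$$\mathbb E\sum_{l\le I}v_lp'_l=v_0\sum_lp'_l\le v_0,$$

while

$$\mathbb Ev_I=v_0+\sum_{l=1}^J(v_l-v_{l-1})\frac{v_0}{v_l}=v_0+\frac{J(1-e^{-1/J})}e.$$

So some $L^{(i)}$ has normalized excess at least $J(1-e^{-1/J})/e-o(1)$. Let $T\to\infty$ and then $J\to\infty$.

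**Part 3.** Fix $\eta\in(0,1)$ and let $n=\lceil(2/\eta)\sum_kc_k\log T\rceil$. Let the load be i.i.d. uniform in the first $n$ slots and 1 afterwards. In these $n$ slots the policy behaves as it does under i.i.d. uniform load, where its regret is $R_{\rm unif}=o(\log T)$.

For any $\varepsilon\in(0,1)$, separating the slots with $L_t\le\varepsilon$ from the others gives

$$\mathbb E\sum_{t\le n}\Delta_{a_t}\le\varepsilon n+R_{\rm unif}/\varepsilon.$$

Since $\varepsilon$ is arbitrary, the left side is $o(\log T)$. By (11), the regret in the remaining slots, averaged over the load, is at least $(c^*-o(1))\log T$.

With probability tending to 1, at least $\sum_k\lceil c_k\log T\rceil$ of the first $n$ slots have load at most $\eta$. Buying all samples in those slots gives $V_T\le(\eta+o(1))c^*\log T$. Since $V_T\le c^*\log T$ always, the average of $R(T)-V_T$ over the load is at least $(1-\eta-o(1))c^*\log T$. The supremum over load sequences is at least this average, and $\eta$ is arbitrary. ∎
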